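# Gradient Descent Freezes in a ReLU Network with a Random Binary Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks can have spurious local minima, but one may hope that for a typical teacher these minima are nearly optimal, or rarely reached, or removed by extra width. We show that all three hopes fail for networks with unit-norm weights and Gaussian inputs. Let the teacher have $K=d^\kappa$ hidden units with random $\pm1/\sqrt d$ weights, where $\kappa$ is a large constant that is not a multiple of 4. Initialize a student of any polynomial width $n\ge K$ from the same distribution. With probability tending to one, almost every student unit keeps all of its signs for all time and stays nearly orthogonal to every teacher unit. The loss never falls below a constant fraction of its expected initial value. Local minima of this kind occur in $2^{(1-o(1))nd}$ of the $2^{nd}$ orthants.

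## 1 Introduction

The teacher–student problem is a basic test of why gradient methods work on neural networks. The labels come from a network that the student can represent, so a failure to fit them is a failure of optimization.

Wu, Luo and Lee (2018) studied this problem for ReLU units with unit-norm weights, equal output weights and Gaussian inputs. They proved that two orthogonal teacher units give no spurious local minima. In their experiments, spurious minima appear at seven units and are reached more often as the width grows. They asked whether orthogonality can be dropped, and whether the performance of bad local minima can be bounded. Such a bound would support the picture of Choromanska et al. (2015), in which the local minima of a large network are all nearly optimal.

We show that for a natural random teacher there is no such bound better than a constant fraction of the loss of a random guess. Moreover, bad minima are where gradient descent goes. The teacher units are pairwise nearly orthogonal, and the result persists when the student is polynomially wider than the teacher. To our knowledge, this is the first proof that gradient descent on the exact population loss, with unlimited time, fails on almost every ReLU teacher from an i.i.d. ensemble.

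The student builds its own trap. It first cancels the low-degree part of the residual by moving every unit slightly off the hypercube. These displacements raise the fourth moments of its weights above those of the teacher. The mismatch creates a deep well at every vertex of the cube, whether or not a teacher unit is there. Removing the wells would mean giving back the gain that created them.

The exponent $\kappa$ in our proof is large and is not optimized. We do not treat Gaussian teachers or Gaussian initialization.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results and outlines the argument, which is carried out in Section 5. Section 6 concludes. Two probabilistic lemmas are proved in the appendices.

## 2 Related Work

**Few Hidden Units:** Tian (2017) conjectured that two units give no spurious minima. After the unit-norm result of Wu et al. (2018), Li et al. (2026) treated the unconstrained problem for teachers at an acute or right angle.

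**Spurious Minima:** Safran and Shamir (2018) gave a computer-assisted proof that orthonormal teachers of width 6 to 20 have spurious minima. Their evidence that gradient descent often reaches them is experimental. Arjevani and Field (2021) described families of such minima analytically, and Huang et al. (2026) organize them by the number of units anti-aligned with the teacher. At the minima found here, almost no unit is aligned or anti-aligned with any teacher unit.

**Over-Parametrization:** Positive results include Chizat and Bach (2018) at infinite width, Li, Ma and Zhang (2020) for orthogonal teachers, and the local rates of Chizat et al. (2026). The closest negative result is due to Zimmermann et al. (2026). They construct one planar teacher with three units that has spurious minima at every student width of at least three. Our theorems concern typical teachers and typical trajectories.

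**Computational Lower Bounds:** Goel et al. (2020) and Diakonikolas et al. (2020) prove statistical query lower bounds for specially designed teachers with output weights of both signs. Our teachers have positive output weights, and such networks can be learned in polynomial time (Zheng, 2026). The obstruction here belongs to the landscape.

**Techniques:** We use the arc-cosine kernel (Cho and Saul, 2009) and Fourier analysis on the cube (O'Donnell, 2014). Our comparison with a reduced flow is in the spirit of the modulated energy method (Serfaty, 2020).

## 3 Preliminaries

Fix a real number $\kappa\ge1000$ that is not a multiple of 4. Let $d\to\infty$ and
$$K=\lceil d^\kappa\rceil,\qquad K\le n\le d^{\log d},\qquad a=K/n .$$
For $x\sim N(0,I_d)$ and $\sigma(t)=\max(0,t)$, the loss is
$$L(W)=\frac12\,\mathbf E\Big(a\sum_{i=1}^n\sigma(w_i^Tx)-\sum_{b=1}^K\sigma(w_b^{*T}x)\Big)^2$$
on the manifold $\mathcal R=\{\|w_1\|=\dots=\|w_n\|=1\}$. The case $n=K$ is the model of Wu et al. (2018), and $\min L=0$ whenever $K$ divides $n$. The *mass* of a set $I$ of students is $a|I|$.

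The symbols $\nabla,\nabla^2,\Delta$ denote the Riemannian gradient, Hessian and Laplacian. Gradient flow is $\dot w_i=-a^{-1}\nabla_{w_i}L$, so $\dot L=-a\sum_i\|\dot w_i\|^2$. Manifold gradient descent takes a gradient step and then renormalizes each $w_i$.

The teachers $w_b^*$ and the initial weights $s_i=w_i(0)$ are independent and uniform on the cube $\mathcal Q=\{\pm d^{-1/2}\}^d$. We list all $n+K$ of them as $u_l$, with $u_i=s_i$ for $i\le n$. We give them weights $m_l=a$ for students and $m_l=-1$ for teachers. Thus $\sum m_l=0$ and $K\le\sum m_l^2\le2K$.

For unit vectors, $\mathbf E\,\sigma(w^Tx)\sigma(v^Tx)=g(w^Tv)$, where
$$g(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}=\sum_{j\ge0}c_jt^j .$$
Here $c_j>0$ if $j$ is 1 or even, $c_j=0$ otherwise, and $\sum c_j=\sum jc_j=\frac12$. The loss is $C^2$ on $\mathcal R$, and $\mathbf E\,L(W(0))\le K/2$.

**Notation.** Constants $c,C$ depend only on $\kappa$. We write $A\asymp B$ for $cB\le A\le CB$, and $A\lesssim B$ for $A\le C(\log d)^CB$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We set
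$$\eta=d^{-3},\qquad \varepsilon=d^{-30},\qquad T=d^{25}/\sqrt K,\qquad \tau=4\log d/\sqrt d .$$
Let $y_i=w_i-(w_i^Ts_i)s_i$. Student $i$ is *at home* if $w_i^Ts_i>0$ and $\|y_i\|\le\eta$.

**The potential.** Let $k$ be the least even integer with $k\ge5\kappa$, and let $J=\{1,2,4,6,\dots,k\}$. Put $\Phi(w)=(\sqrt{c_j}\,w^{\otimes j})_{j\in J\cup\{0\}}$, and let $\mathcal H$ be the span of the $\Phi(w)$ over unit vectors $w$. An element $V=(\sqrt{c_j}A_j)_j$ of $\mathcal H$ satisfies the partial trace relations
$$\operatorname{tr}A_j=A_{j-2}\qquad(j\ge2\text{ even}).\tag{1}$$
We identify $V$ with the function $V(w)=\langle V,\Phi(w)\rangle$ on the sphere. Its derivatives of order at most three have operator norm at most $C\|V\|$. The *potential* of $W$ is
$$U=a\sum_i\Phi(w_i)-\sum_b\Phi(w_b^*).$$
We have $\|U\|^2\le2L$, so w.h.p. $\|U\|\lesssim\sqrt K$ along the whole flow.

**Hypercontractivity.** Let $f$ be a polynomial of degree $r$ in independent signs, with values in a Hilbert space. Then $(\mathbf E\|f\|^p)^{1/p}\le(p-1)^{r/2}(\mathbf E\|f\|^2)^{1/2}$ for $p\ge2$. The scalar case is Theorem 9.21 of O'Donnell (2014), and the vector case follows by Minkowski's inequality. For $r\le C$, taking $p=2\log n$ gives
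$$\|f\|\lesssim(\mathbf E\|f\|^2)^{1/2}\quad\text{with probability at least }1-n^{-2}.\tag{2}$$

## 4 Main Result and Proof Sketch

Call $W$ *uninformative* if $L(W)\ge c_kK/4$ and all but $n/\sqrt K$ students satisfy $|w_i^Tw_b^*|\le\tau$ for every teacher $b$. Recall that a guess made without seeing the teacher has expected loss at most $K/2$.

**Theorem 4.1.** *With high probability over the teacher, at least $2^{(1-o(1))nd}$ of the $2^{nd}$ closed orthants of $\mathbf R^{n\times d}$ contain an uninformative local minimizer of $L$ on $\mathcal R$.*

**Theorem 4.2.** *With high probability over the teacher and the initialization, there is a set $G$ of at least $(1-K^{-1/2})n$ students such that gradient flow satisfies*
$$\|w_i(t)-w_i(0)\|\le2d^{-3}\qquad\text{for all }i\in G\text{ and all }t\ge0 .$$
*In particular, no coordinate of these units ever changes sign. Furthermore, $W(t)$ is uninformative for all $t\ge0$. The same holds for manifold gradient descent with every sufficiently small step size.*

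The initial potential is a sum of noise terms $N_j$, one for each degree $j\in J$. We find a small displacement of the students that cancels $N_j$, and we follow the fraction $\theta_j(t)$ that has been cancelled. To second order, these displacements add a multiple of one fixed function $P$ to the potential. This function has a nondegenerate minimum at every vertex of $\mathcal Q$.

The fractions $\theta_j$ solve a closed system of ordinary differential equations. In this system the curvature of the wells settles at a deterministic scale
$$\lambda_*\asymp\sqrt K\,d^{-2+\gamma},\qquad 0<\gamma\le\tfrac12,\tag{3}$$
where $\gamma$ depends only on $\kappa$. The true flow follows the system until it is almost stationary, which gives the next statement.

**Proposition 4.3.** *W.h.p. there are a time $t_*\le T$ and a set $G$, whose complement has mass $\lesssim\sqrt Kd^{-13}$, with the following properties. Write $U_*=U(t_*)$ and $p_i=\|\nabla U_*(w_i(t_*))\|$. For $i\in G$:*

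*(a) student $i$ is at home on $[0,t_*]$, with $\|y_i\|\lesssim d^{-4}$;*

*(b) $\frac1{21}\lambda_*I\preceq\nabla^2U_*(s_i)\preceq5\lambda_*I$;*

*(c) $p_i\lesssim\sqrt Kd^{-6}$, and $a\sum_{i\in G}p_i^2\lesssim K^{3/2}d^{-25}$.*

At time $t_*$ almost every student is near the bottom of its well. Little further descent is possible, so the potential can hardly change and the wells persist. To state this, let
$$\mathcal T=\{W\in\mathcal R:\ \text{every }i\in G\text{ is at home, and }L(W)\le L(W(t_*))+1\}.$$

**Proposition 4.4.** *W.h.p. every $W\in\mathcal T$ is uninformative. Moreover, if $W\in\mathcal T$, $i\in G$ and $\|y_i\|\ge\eta/2$, then $L$ has a strictly positive derivative as $w_i$ moves directly away from $s_i$.*

*Proof of Theorem 4.2.* The flow is in $\mathcal T$ at time $t_*$. It decreases $L$, and by Proposition 4.4 it decreases $\|y_i\|$ whenever $i\in G$ and $\|y_i\|\ge\eta/2$. So it never leaves $\mathcal T$. Before $t_*$, use Proposition 4.3(a) and Lemma 5.1(c) below.

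As the step size tends to zero, gradient descent converges uniformly to the flow on $[0,t_*]$, so it also enters $\mathcal T$. By compactness, each small enough step from $\mathcal T$ does not increase $L$, moves each unit by less than $\eta/2$, and decreases those $\|y_i\|$, $i\in G$, that are at least $\eta/2$. The iterates therefore stay in $\mathcal T$. There are finitely many teachers and initializations, so one bound on the step size, depending on $d$, $K$ and $n$, serves for all of them. $\square$

*Proof of Theorem 4.1.* Minimize $L$ over the compact set $\mathcal T$. By Proposition 4.4 no constraint is active at a minimizer, so it is an uninformative local minimizer on $\mathcal R$. Its signs agree with those of the initialization in all but $n/\sqrt K$ rows.

For a $1-o(1)$ fraction of teachers, this applies to at least half of the $2^{nd}$ initializations. One orthant can serve at most $2^n2^{dn/\sqrt K}=2^{o(nd)}$ of them. $\square$

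## 5 Proofs

### 5.1 Why finitely many degrees suffice

Write $\dot w_i=-\nabla U(w_i)+f_i$, where $f_i$ is the force due to the tail $g_{>k}(t)=\sum_{j>k}c_jt^j$.

**Lemma 5.1.** *W.h.p. the following hold for every $W$ in which the students not at home have mass at most $M$, where $1\le M\le\sqrt K$.*

*(a) $\|f_i\|\le2M$ for every student at home.*

*(b) $|L(W)-\frac12\|U\|^2-L_0|\le CM^2$, where $L_0=\frac12g_{>k}(1)\sum_l m_l^2$.*

*(c) $W$ is uninformative.*

*Proof.* Call the teachers and the students at home *regular*. By Hoeffding's inequality, w.h.p. all $|u_l^Tu_{l'}|\le3\log d/\sqrt d$ for $l\ne l'$. So distinct regular units have inner product at most $\tau$ in absolute value. Also $2K\tau^{k/2}\le1$, and both $|g_{>k}(t)|$ and $|g_{>k}'(t)|$ are at most $t^k$. A unit exerts no tangential force on itself, so (a) follows.

Let $v_l$ be the positions of the regular units. The Gram matrix of the vectors $|m_l|^{1/2}v_l^{\otimes k/2}$ is similar to a matrix with absolute row sums at most $1+2K\tau^{k/2}\le 2$. Hence
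$$\sum_{l\text{ regular}}|m_l|(w^Tv_l)^k\le2\qquad\text{for every unit vector }w.$$
In the tail part of the loss, the diagonal terms give $L_0$. Pairs with two, one and no regular units contribute at most $1$, $2M$ and $M^2$. This proves (b).

For (c), put $A=a\sum_iw_i^{\otimes k}$ and $A^*=\sum_b(w_b^*)^{\otimes k}$. Then $\|A^*\|^2\ge K$ and $\langle A,A^*\rangle\le1+2M$. Therefore $L\ge\frac12c_k\|A-A^*\|^2\ge c_kK/4$. At most $M/a\le n/\sqrt K$ students are not at home. $\square$

### 5.2 Two properties of the cube

For $S\subseteq\{1,\dots,d\}$, let $\chi_S(s)=\prod_{e\in S}\operatorname{sign}(s_e)$ and $h_S=\mathbf 1_S-\frac{|S|}d\mathbf 1$. The entrywise product $s\circ h_S$ is tangent to the sphere at $s\in\mathcal Q$. With $s$ uniform on $\mathcal Q$, define
$$\phi_S=\mathbf E\,\chi_S(s)\Phi(s),\qquad \phi_S'=\mathbf E\,\chi_S(s)\nabla\Phi(s)[s\circ h_S],\qquad \hat m_S=\sum_lm_l\chi_S(u_l).$$
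For $j\in J$, define the noise and the displacement field
$$N_j=\sum_{|S|=j}\hat m_S\phi_S,\qquad z^j(s)=\sum_lm_lG_j(s,u_l),$$
where
$$G_j(s,u)=\frac1{jK}\sum_{|S|=j}\chi_S(s)\chi_S(u)\,s\circ h_S .$$
We have $U(0)=\sum_{j\in J}N_j$, because $\hat m_\emptyset=0$ and $\phi_S=0$ unless $|S|\in J\cup\{0\}$.

Note that $G_j(s,s)=0$, since $\sum_{|S|=j}h_S=0$. So, given $s_i$, the vector $z_i^j:=z^j(s_i)$ is a sum of independent centered terms. Orthogonality of the characters gives
$$\zeta_j:=K\,\mathbf E\|z_i^j\|^2\asymp d^{j-1}.$$

**Lemma 5.2.** *The $\phi_S$ are pairwise orthogonal. For $|S|=j\in J$,*
$$\|\phi_S\|^2\asymp d^{-j},\qquad\|\phi_S'-j\phi_S\|\le C\|\phi_S\|/d .$$
*Moreover, $\nabla N_j(s)=\Lambda_jz^j(s)$ for all $s\in\mathcal Q$, with a deterministic $\Lambda_j\asymp Kd^{1-j}$.*

*Proof.* In orthonormal monomial coordinates, $\Phi(w)=(b_\alpha w^\alpha)_\alpha$ with $b_\alpha\asymp1$. The vector $\phi_S$ has coordinate $b_\alpha d^{-|\alpha|/2}$ when $\alpha=\mathbf 1_S+2\beta$ for a multi-index $\beta$, and zero otherwise. The vector $\phi_S'$ has the same coordinates multiplied by $\alpha^Th_S$.

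The terms with $|\beta|=r$ contribute $O(d^{-j-r})$ to $\|\phi_S\|^2$, and $r=0$ contributes $\asymp d^{-j}$. If $\beta$ vanishes on $S$, then $\alpha^Th_S=j+O(1/d)$. The remaining $\beta$ contribute only $O(d^{-j-2})$, and $\alpha^Th_S$ is bounded. This proves the two estimates.

For $h\perp\mathbf 1$, the derivative of the function $\phi_S$ at $s$ along $s\circ h$ is $\chi_S(s)\sum_\alpha b_\alpha^2d^{-|\alpha|}\alpha^Th$, with the sum over the same $\alpha$. By invariance under permutations preserving $S$, this equals $\chi_S(s)\nu_jh_S^Th$ for some number $\nu_j$. Taking $h=h_S$ gives $\nu_j\|h_S\|^2=\langle\phi_S,\phi_S'\rangle\asymp d^{-j}$. Hence $\nabla\phi_S(s)=d\nu_j\chi_S(s)\,s\circ h_S$, and we may take $\Lambda_j=jKd\nu_j$. $\square$

The wells come from the function $P=\mathbf E\,\Delta\Phi(s)\in\mathcal H$.

**Lemma 5.3.** *We have $\omega:=\|P\|^2\asymp1/d$. At every $s\in\mathcal Q$, $\nabla P(s)=0$ and $\nabla^2P(s)=\frac{\omega}{d-1}I$.*

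*Proof.* The function $P$ is invariant under signed permutations, and the stabilizer of a vertex acts irreducibly on its tangent space. So the gradient vanishes and the Hessian is scalar. Its trace is the same at every vertex, and therefore equals $\mathbf E\langle P,\Delta\Phi(s)\rangle=\omega$.

Next, $\omega=\mathbf E\,(\Delta^2g_{\le k})(t)$, where $g_{\le k}=g-g_{>k}$, $t=s^Ts'$ for independent vertices, and
$$\Delta t^j=-j(j+d-2)t^j+j(j-1)t^{j-2}.$$
The polynomial $\Delta^2g_{\le k}$ has coefficients $O(d^2)$, and its $t^4$ coefficient is $16c_4d^2+O(d)$. Its mean would be zero if $s$ were uniform on the sphere.

The moments of $t$ on the cube and on the sphere agree in degrees 0 and 2 and in odd degrees. In even degrees at least 6 they differ by $O(d^{-4})$. In degree 4 they differ by
$$\frac3{d^2}-\frac2{d^3}-\frac3{d(d+2)}=\frac4{d^3}+O(d^{-4}).$$
Thus $\omega=64c_4/d+O(d^{-2})$. $\square$

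### 5.3 The reduced flow

Define $\theta_j(t)$, $j\in J$, by $\theta_j(0)=0$ and
$$\dot\theta_j=\Lambda_j(1-\theta_j)-\lambda\theta_j,\qquad \lambda=\omega'Z,\qquad Z=\sum_j\zeta_j\theta_j^2,\qquad \omega'=\frac{\omega}{2(d-1)^2}\asymp d^{-3}.$$
Our predictions for $y_i$ and $U$ are
$$\xi_i=-\sum_j\theta_jz_i^j,\qquad \widetilde U=\sum_j(1-\theta_j)N_j+\frac{Z}{2(d-1)}P .$$
By Lemmas 5.2 and 5.3,
$$\dot\xi_i=-\nabla\widetilde U(s_i)-\lambda\xi_i.\tag{4}$$
Let $\lambda_*>0$ be the unique solution of
$$\lambda_*=\omega'Z_*,\qquad Z_*=\sum_j\zeta_j\bar\theta_j^2,\qquad\bar\theta_j=\frac{\Lambda_j}{\Lambda_j+\lambda_*}.$$

**Lemma 5.4.** *Estimate (3) holds, so $Z_*\asymp\sqrt Kd^{1+\gamma}$. At all times,*
$$\lambda\le4\lambda_*,\qquad0\le\theta_j\le C\bar\theta_j,\qquad0\le1-\theta_j\le e^{-\Lambda_jt}+4\lambda_*/\Lambda_j .$$
*For $t\ge1/\lambda_*$ we have $\lambda\ge\lambda_*/20$. In particular,*
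$$\int_{t'}^t\lambda\ge\frac{\lambda_*(t-t')-1}{20}\qquad(0\le t'\le t).\tag{5}$$

*Proof.* The equation for $\lambda_*$ gives $\lambda_*\asymp\max_jd^{j-4}\min(1,\Lambda_j/\lambda_*)^2$. Writing $e_j=j-\kappa/2$, this is equivalent to
$$\lambda_*\asymp\max_j\min\big(d^{j-4},(d^{j-4}\Lambda_j^2)^{1/3}\big)\asymp\sqrt K\max_jd^{\min(e_j-4,\,-(e_j+2)/3)} .$$
The exponent is always at most $-3/2$, and it exceeds $-2$ when $2<e_j<4$. Such a $j\in J$ exists because $\kappa$ is not a multiple of 4. This proves (3).

Clearly $0\le\theta_j\le1$. In the variables $v_j=\sqrt{\zeta_j}\,\theta_j$, the system is the gradient flow of the convex function
$$\tfrac12\sum_j\Lambda_j(\sqrt{\zeta_j}-v_j)^2+\tfrac14\omega'\|v\|^4,$$
whose minimizer is $\bar v_j=\sqrt{\zeta_j}\,\bar\theta_j$. Hence $\|v-\bar v\|\le\|\bar v\|$, and so $\lambda\le4\lambda_*$.

Inserting this in the equation for $\theta_j$ gives the bound on $1-\theta_j$. It also gives $\theta_j\ge\frac14\bar\theta_j(1-e^{-4\lambda_*t})$, which implies the lower bound on $\lambda$, and hence (5). Finally, (5) gives
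$$\theta_j(t)=\int_0^t\Lambda_j\exp\Big(-\Lambda_j(t-t')-\int_{t'}^t\lambda\Big)dt'\le C\bar\theta_j.\qquad\square$$

It follows that $\|\widetilde U\|\lesssim\sqrt K+Z_*\sqrt\omega/d\lesssim\sqrt K$.

For $y$ tangent at $s_i$, put $\Phi_i[y]=\nabla\Phi(s_i)[y]+\frac12\nabla^2\Phi(s_i)[y,y]$. For a student at home, $\Phi(w_i)=\Phi(s_i)+\Phi_i[y_i]+O(\|y_i\|^3)$. The next lemma says that the two predictions are consistent with each other. It is proved in Appendix A.

**Lemma 5.5.** *W.h.p., for all $t\ge0$, all $i$ and all $j\in J$:*

*(a) $\bar\theta_j\|z_i^j\|\lesssim\sqrt{Z_*/K}$, and hence $\|\xi_i\|\lesssim\sqrt{Z_*/K}$;*

*(b) $B_i:=\nabla^2\widetilde U(s_i)-\lambda I$ satisfies $\|B_i\|\lesssim\sqrt K\,(d^{-8}+e^{-Kd^{-20}t})$;*

*(c) $\|U(0)+a\sum_i\Phi_i[\xi_i]-\widetilde U\|\lesssim\sqrt K/d$.*

We also need to know that an error in the potential does little to the curvature of the wells. The trivial bound $\|\nabla^2V\|\le C\|V\|$ is too weak. The following lemma gains a factor $d$ when $V$ has small gradient on the cube. It is proved in Appendix B.

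**Lemma 5.6.** *For $V\in\mathcal H$, let $R(V)=\big(\frac1n\sum_i\|\nabla V(s_i)\|^2\big)^{1/2}+\varepsilon\|V\|$. W.h.p., simultaneously for all $V\in\mathcal H$, all but $d^{131}$ indices $i$ satisfy*
$$\|\nabla V(s_i)\|\lesssim R(V),\qquad\|\nabla^2V(s_i)\|\lesssim\|V\|/d+\sqrt d\,R(V).$$

### 5.4 The true flow follows the reduced flow

*Proof of Proposition 4.3.* We work on the event that $L(W(0))\lesssim K$ and Lemmas 5.1, 5.5 and 5.6 hold. A student is *active* until the first time that $\|y_i\|=\eta$, and *retired* from then on. Put
$$V=U-\widetilde U,\qquad\delta_i=y_i-\xi_i,\qquad D=a\sum_{i\text{ active}}\|\delta_i\|^2 .$$
Then $\|V\|\lesssim\sqrt K$ and $D(0)=0$, and $D$ is piecewise $C^1$ with only downward jumps. Call $i$ *exceptional* at time $t$ if the bounds of Lemma 5.6 fail for $V(t)$ at $s_i$.

We collect three transient terms in
$$q(t)=\sqrt Ke^{-Kd^{-20}t}+\max_i\|\nabla\widetilde U(s_i)\|+\Big(\frac1n\sum_i\|\dot w_i\|^2\Big)^{1/2}.$$
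The first term has integral at most $d^{20}/\sqrt K$. For the second, use Lemma 5.5(a) and
$$\int_0^T\Lambda_j(1-\theta_j)=\theta_j(T)+\int_0^T\lambda\theta_j\le C\bar\theta_j(1+\lambda_*T).$$
The third has integral over $[0,T]$ at most $\sqrt{TL(W(0))/K}$. Therefore
$$\int_0^Tq\lesssim K^{-1/4}d^{26}\le d^{-200}.\tag{6}$$

Let $[0,t_1)\subseteq[0,T)$ be the maximal initial interval on which $D\le\sqrt K$ and at most $d^{161}$ students are retired. Steps 1 and 2 take place on this interval, and they improve both bounds.

**Step 1: the mean square error.** We have $a\sum_{\text{active}}\|y_i\|^2\lesssim Z_*$. For active $i$, Taylor's formula and Lemma 5.1(a) give
$$\dot y_i=-\nabla U(s_i)-\nabla^2U(s_i)y_i+r_i,\qquad\|r_i\|\lesssim\sqrt K\|y_i\|^2+d^{161}.\tag{7}$$
So $\|\nabla U(s_i)\|\lesssim\|\dot w_i\|+\sqrt K\|y_i\|+d^{161}$ for active $i$. For retired $i$ it is $\lesssim\sqrt K$. Taking mean squares yields
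$$R(V)\lesssim\varepsilon\sqrt K+q .$$
Define
$$\mu=C(\log d)^C\big(\|V\|/d+\sqrt K\eta+\sqrt d\,q\big),$$
with $C$ so large that the following hold. For non-exceptional $i$, $\|\nabla^2V(s_i)\|+\|B_i\|\le\mu/2$. For active $i$, the quadratic part of the bound on $r_i$ is at most $\mu\|y_i\|/2$.

Subtracting (4) from (7),
$$\dot\delta_i=-\nabla V(s_i)-\nabla^2V(s_i)y_i-\lambda\delta_i-B_iy_i+r_i .$$
We multiply by $a\delta_i$ and sum over active $i$. For the first two terms we use the identity
$$\delta_i^T\big(\nabla V(s_i)+\nabla^2V(s_i)y_i\big)=\langle V,\Phi_i[y_i]-\Phi_i[\xi_i]\rangle+\tfrac12\nabla^2V(s_i)[\delta_i,\delta_i].$$
By Taylor's formula and Lemma 5.5(c),
$$\Big\|a\sum_{\text{active}}\big(\Phi_i[y_i]-\Phi_i[\xi_i]\big)-V\Big\|\lesssim\frac{\sqrt K}d+\eta Z_*+d^{161}\lesssim\frac{\sqrt K}d .$$
So the inner products contribute $-\|V\|^2$, up to an error $\lesssim\sqrt K\|V\|/d$. The other terms are bounded as follows, using $D\le\sqrt K$.

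- The terms $\nabla^2V(s_i)[\delta_i,\delta_i]$ contribute $\lesssim\mu\sqrt K+d^{131}\sqrt K$.
- The terms $B_iy_i$ contribute $\lesssim(\sqrt Kd^{-8}+q)Z_*$.
- Since $\sqrt K\|\xi_i\|^2\lesssim d^2$, we have $\|r_i\|\lesssim\sqrt K\eta\|\delta_i\|+d^{161}$. These terms contribute $\lesssim K\eta+d^{161}K^{3/4}$.

The total error is $\lesssim\sqrt K\|V\|/d+K/d^2+Z_*q$. By Young's inequality,
$$\dot D+2\lambda D+\|V\|^2\lesssim K/d^2+Z_*q.\tag{8}$$
Now (5), (6) and Gronwall's inequality give
$$D\lesssim\frac K{d^2\lambda_*}\asymp\sqrt K\,d^{-\gamma},$$
which improves the first bound. Integrating (8) then gives $\int_{t'}^t\|V\|^2\lesssim(K/d^2)(t-t'+1/\lambda_*)$. By Cauchy–Schwarz, (3) and (6),
$$\int_{t'}^t\mu\lesssim d^{-\gamma}\big(1+\lambda_*(t-t')\big).\tag{9}$$

**Step 2: individual students.** While $i$ is active, (7) gives
$$\frac d{dt}\|y_i\|+(\lambda-\mu)\|y_i\|\lesssim\varepsilon\sqrt K+q+\sqrt K\cdot\mathbf 1[i\text{ is exceptional}].$$
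By (5) and (9), $\exp\big(-\int_{t'}^t(\lambda-\mu)\big)\le C$. Let $E_i$ be the total time in $[0,t_1)$ for which $i$ is exceptional. Since $\varepsilon\sqrt KT=d^{-5}$,
$$\|y_i\|\lesssim d^{-5}+\sqrt KE_i .$$
Lemma 5.6 gives $\sum_i\sqrt KE_i\le d^{131}\sqrt KT=d^{156}$. So all but $d^{160}$ students have $\sqrt KE_i\le d^{-4}$. These students satisfy $\|y_i\|\lesssim d^{-4}$, hence $\|y_i\|=o(\eta)$, up to and including time $t_1$, and they do not retire. Both bounds are strictly improved, so $t_1=T$.

**Step 3: a quiet time.** By (9) and $\int a\sum_i\|\dot w_i\|^2\lesssim K$, there is a time $t_*\in[T/2,T)$ at which
$$\mu\lesssim d^{-\gamma}\lambda_*,\qquad a\sum_i\|\dot w_i\|^2\lesssim K/T=K^{3/2}d^{-25}.$$
Let $G$ consist of the students that have $\sqrt KE_i\le d^{-4}$, are not exceptional at $t_*$, and satisfy $\|\dot w_i(t_*)\|\le\sqrt Kd^{-6}$. By Markov's inequality, the complement of $G$ has mass $\lesssim\sqrt Kd^{-13}$.

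Part (a) was proved in Step 2. Part (b) holds because $\|\nabla^2U_*(s_i)-\lambda I\|\le\mu$ and $\lambda_*/20\le\lambda(t_*)\le4\lambda_*$. Part (c) follows from $p_i\le\|\dot w_i\|+2d^{161}$. $\square$

### 5.5 Why the wells persist

*Proof of Proposition 4.4.* Let $W\in\mathcal T$ have potential $U$. Lemma 5.1 applies to $W$ and to $W(t_*)$ with some $M\lesssim\sqrt Kd^{-13}$. In particular, $W$ is uninformative.

For $i\in G$, put $\psi_i(y)=U_*\big(\sqrt{1-\|y\|^2}\,s_i+y\big)$ for tangent vectors with $\|y\|\le\eta$. Its Hessian at $0$ is $\nabla^2U_*(s_i)$, and this Hessian varies by $\lesssim\sqrt K\eta\le\lambda_*/d$ on the ball. So it lies between $\lambda_*/25$ and $6\lambda_*$ throughout. Strong convexity gives
$$U_*(w_i)-U_*(w_i(t_*))\ge-Cp_i^2/\lambda_*\qquad(i\in G).$$

Now use the exact identity
$$\tfrac12\|U-U_*\|^2=\tfrac12\|U\|^2-\tfrac12\|U_*\|^2-a\sum_i\big(U_*(w_i)-U_*(w_i(t_*))\big).$$
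By Lemma 5.1(b) and the definition of $\mathcal T$, the difference of the first two terms on the right is at most $1+CM^2$. The students in $G$ contribute $\lesssim K^{3/2}d^{-25}/\lambda_*\lesssim Kd^{-23}$. The others contribute $\lesssim M\sqrt K\lesssim Kd^{-13}$. Thus
$$\|U-U_*\|\lesssim\sqrt Kd^{-13/2}.$$

By Proposition 4.3, $\|\nabla\psi_i(0)\|\lesssim\sqrt Kd^{-6}+\lambda_*d^{-4}$. Since $\lambda_*\eta\ge\sqrt Kd^{-5}$, this is $o(\lambda_*\eta)$. So the radial derivative of $\psi_i$ is at least $\lambda_*\eta/60$ when $\eta/2\le\|y\|\le\eta$.

Replacing $U_*$ by $U$ and adding the tail force changes this derivative by $\lesssim\sqrt Kd^{-13/2}+M$, which is also $o(\lambda_*\eta)$. The radial derivative of $L$ is therefore positive. $\square$

## 6 Conclusion and Future Work

For almost every binary teacher of the widths considered, uninformative local minima are spread throughout weight space. Gradient descent from a random binary start is trapped while almost all of its units are still next to their initial positions, and polynomial over-parametrization does not help.

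### 6.1 Other widths

The bound $\kappa\ge1000$ only provides room for crude error estimates. The exclusion of multiples of 4 is used once, to obtain $\gamma>0$ in Lemma 5.4. We expect freezing to begin at a much smaller polynomial width.

### 6.2 Other distributions

The wells exist because $P\ne0$. For teachers that are uniform on the sphere, $P$ vanishes and a different argument would be needed. It also remains open whether the theorem holds from a Gaussian initialization, or when the norms of the units are trained.

## A Consistency of the Reduced Flow

We prove Lemma 5.5. The $\theta_j$ are deterministic and $\theta_j\le C\bar\theta_j$, so it suffices to bound random quantities that do not depend on $t$. Part (a) follows from (2), a union bound, and $\bar\theta_j^2\zeta_j\le Z_*$.

### A.1 The Hessian

By Lemma 5.3, $B_i=\sum_j(1-\theta_j)\nabla^2N_j(s_i)$. For $j<20$, use $\|N_j\|\le\|U(0)\|\lesssim\sqrt K$, $\Lambda_j\ge Kd^{-20}$, and the bound on $1-\theta_j$ in Lemma 5.4.

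For $j\ge20$, write $N_j=\sum_lm_l\sum_{|S|=j}\chi_S(u_l)\phi_S$. The term $l=i$ has norm at most 1. Given $s_i$, the other terms are independent and centered. For unit tangent vectors $y,y'$, Bessel's inequality gives
$$\sum_{|S|=j}\langle\phi_S,\nabla^2\Phi(s_i)[y,y']\rangle^2\le Cd^{-j}.$$
So the Hessian of their sum has expected squared Frobenius norm at most $CKd^{2-j}$. Now (2) and a union bound prove (b).

### A.2 The linear term

Put $H(s,u)=\nabla\Phi(s)[G_j(s,u)]$. Then
$$a\sum_i\nabla\Phi(s_i)[z_i^j]=a\sum_i\sum_{l\ne i}m_lH(s_i,u_l),$$
and
$$\mathbf E_uH=0,\qquad\mathbf E_sH(s,u)=\frac1{jK}\sum_{|S|=j}\chi_S(u)\phi_S'.$$
The kernel $H-\mathbf E_sH$ is centered in each argument. Its terms for distinct unordered pairs $\{i,l\}$ are therefore uncorrelated, and their total has second moment at most $C\zeta_j$.

The total of the terms $\mathbf E_sH$ is $j^{-1}\sum_{|S|=j}\hat m_S\phi_S'$, up to an $L^2$ error $O(1)$ from omitting $l=i$. By Lemma 5.2, its $L^2$ distance from $N_j$ is at most $C\sqrt K/d$. Markov's inequality now gives, w.h.p.,
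$$\bar\theta_j\Big\|a\sum_i\nabla\Phi(s_i)[z_i^j]-N_j\Big\|\lesssim\sqrt{Z_*}+\frac{\sqrt K}d\lesssim\frac{\sqrt K}d.\tag{10}$$

### A.3 The quadratic term

Fix $j,j'\in J$. Put $F_i=\nabla^2\Phi(s_i)[z_i^j,z_i^{j'}]$ and $Q_{jj'}=a\sum_iF_i$.

Given $s_i$, the vectors $z_i^j$ and $z_i^{j'}$ are uncorrelated when $j\neq j'$. Each has scalar covariance on the tangent space, because $\sum_{|S|=j}h_Sh_S^T$ is a multiple of the projection onto $\mathbf 1^\perp$. Hence
$$\mathbf E\,Q_{jj'}=\mathbf 1[j=j']\,\frac{\zeta_j}{d-1}P.\tag{11}$$

Let $v=\zeta_j\zeta_{j'}/K^2$. Hypercontractivity gives $\mathbf E\|F_i\|^2\le Cv$. To bound the covariance of $F_i$ and $F_{i'}$ for $i\ne i'$, delete the terms $l\in\{i,i'\}$ from the four displacement vectors involved. Each vector changes by a relative amount $O(K^{-1/2})$ in $L^4$, so the covariance changes by $O(vK^{-1/2})$.

Now condition on $s_i$ and $s_{i'}$. The two conditional means depend on $s_i$ alone and on $s_{i'}$ alone, so they are uncorrelated. The product $\langle F_i,F_{i'}\rangle$ is a four-linear form in the displacement vectors, with Frobenius norm at most $Cd^2$. These vectors are sums of independent centered terms. By the moment–cumulant formula, the conditional covariance is at most
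$$Cd^2\big(\|\Gamma_j\|_F\|\Gamma_{j'}\|_F+v/K\big)$$
in absolute value. Here $v/K$ accounts for the fourth cumulant, and $\Gamma_j$ is the cross-covariance
$$\Gamma_j=\frac{\sum_{l\ne i,i'}m_l^2}{j^2K^2}\sum_{|S|=j}\chi_S(s_i)\chi_S(s_{i'})\,(s_i\circ h_S)(s_{i'}\circ h_S)^T .$$
Changing the signs of rows and columns does not affect the Frobenius norm. Orthogonality of the characters therefore gives
$$\mathbf E\|\Gamma_j\|_F^2\le Cd^{j-2}/K^2\le C(\zeta_j/K)^2d^{-j}.$$
Summing over $i$ and $i'$,
$$\mathbf E\|Q_{jj'}-\mathbf EQ_{jj'}\|^2\le Cd^2\zeta_j\zeta_{j'}\big(d^{-(j+j')/2}+K^{-1/2}\big).$$
Since $\bar\theta_j^2\zeta_j\le\min(Z_*,Cd^j)$, we have $\bar\theta_j^2\zeta_jd^{-j/2}\le C\sqrt{Z_*}$. So w.h.p.
$$\bar\theta_j\bar\theta_{j'}\|Q_{jj'}-\mathbf EQ_{jj'}\|\lesssim d\big(\sqrt{Z_*}+Z_*K^{-1/4}\big)\lesssim\sqrt K/d.\tag{12}$$
Expanding $a\sum_i\Phi_i[\xi_i]$ and applying (10), (11) and (12) proves (c). $\square$

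## B Hessians of Nearly Flat Potentials

We prove Lemma 5.6. Assume $\|V\|=1$. Write $V=V^\flat+V^\sharp$, where $V^\flat$ collects the terms $V_j(w)=c_j\langle A_j,w^{\otimes j}\rangle$ with $j\le130$. Let $\|\cdot\|_2$ be the $L^2$ norm for uniform $s\in\mathcal Q$.

### B.1 High degrees

Consider the linear functionals $V\mapsto\nabla V^\sharp(s_i)[y]$ and $V\mapsto\nabla^2V^\sharp(s_i)[y,y]$ for unit tangent vectors $y$. Their representing vectors are bounded combinations of the symmetrized tensors $y^{\otimes r}\otimes s_i^{\otimes(j-r)}$, with $r\le2$ and $j>130$. For different $i$, two such vectors have inner product at most $C\tau^{127}$ in absolute value.

Suppose that $N$ indices each have such a functional of size greater than $\varepsilon$. Adding the representing vectors with suitable signs gives
$$N^2\varepsilon^2\le CN+CN^2\tau^{127}.$$
Since $\tau^{127}=o(\varepsilon^2)$, we get $N\le Cd^{60}$. So the gradient and Hessian of $V^\sharp$ are at most $\varepsilon$ outside $Cd^{60}$ indices. In particular, $\frac1n\sum_i\|\nabla V^\sharp(s_i)\|^2\le C\varepsilon^2$.

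### B.2 Low degrees at a random vertex

We claim that for even $j\le130$ and $r\le j$,
$$\mathbf E\|A_j(s^{\otimes r})\|_F^2\le Cd^{-r+\lfloor r/4\rfloor}.\tag{13}$$
Expand $\mathbf E\,s^{\otimes2r}$ in cumulants. The result is $d^{-r}$ times a bounded combination of terms indexed by partitions of the $2r$ slots into even blocks, with the indices in each block set equal.

In each copy of $A_j$, first contract the blocks that lie entirely in that copy. Blocks of size two are traces, and by (1) they leave a tensor of norm at most $C$. Each larger block multiplies the norm by at most $\sqrt d$, and each copy has at most $\lfloor r/4\rfloor$ of them. Cauchy–Schwarz over the remaining indices proves (13).

For $j\ge4$, (13) gives
$$\|\nabla V_j\|_2\le Cd^{-3/2},\qquad\big\|\,\|A_j(s^{\otimes(j-2)})\|_F\big\|_2\le C/d .$$
Also $\|\nabla^2V_j(s)\|\le C\|A_j(s^{\otimes(j-2)})\|_F$.

For the two lowest degrees, let $A_2^\circ$ be the traceless part of $A_2$. The gradients of $V_1$ and $V_2$ have opposite parity, and a direct computation gives
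$$\|\nabla(V_1+V_2)\|_2^2\ge c_1^2\Big(1-\frac1d\Big)\|A_1\|^2+4c_2^2\Big(\frac1d-\frac2{d^2}\Big)\|A_2^\circ\|_F^2 .$$
Hence, at every point of the sphere,
$$\|\nabla^2(V_1+V_2)\|\le C\big(\|A_1\|+\|A_2^\circ\|_F\big)\le C\big(\sqrt d\,\|\nabla V^\flat\|_2+1/d\big).$$
By (2), for a fixed $V^\flat$ and a uniform vertex $s$, with probability at least $1-Cn^{-2}$,
$$\|\nabla V^\flat(s)\|\lesssim\|\nabla V^\flat\|_2,\qquad\|\nabla^2V^\flat(s)\|\lesssim1/d+\sqrt d\,\|\nabla V^\flat\|_2.\tag{14}$$

### B.3 Uniformity

The possible $V^\flat$ lie in the unit ball of a linear space of tensors satisfying (1), of dimension at most $N_0=2d^{130}$. Take an $\varepsilon$-net of this ball with at most $(3/\varepsilon)^{N_0}$ points. The probability that some net point violates (14) at more than $N_0$ of the $s_i$ is at most
$$(3/\varepsilon)^{N_0}(C/n)^{N_0+1}=o(1).$$
So w.h.p. every $V^\flat$ satisfies (14) at all but $N_0$ of the $s_i$, with $\|\nabla V^\flat\|_2$ replaced by $\|\nabla V^\flat\|_2+\varepsilon$.

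It remains to bound $\|\nabla V^\flat\|_2$ by $R(V)$. On the cube, $\|\nabla V^\flat\|^2$ is a bounded polynomial of degree at most 260. The sum of the absolute values of its Fourier coefficients is therefore at most $Cd^{130}$. By Hoeffding's inequality, w.h.p. $|\frac1n\sum_i\chi_S(s_i)|\lesssim n^{-1/2}$ for all $0<|S|\le260$.

The empirical and population means of $\|\nabla V^\flat\|^2$ thus differ by at most $\varepsilon^2$. Together with B.1, this gives $\|\nabla V^\flat\|_2\le CR(V)$. We have excluded at most $N_0+Cd^{60}\le d^{131}$ indices, which completes the proof. $\square$
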